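# Commutative Regular Languages and Shared Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal commutative automaton of Cano Gómez and Álvarez keeps one counter for each letter. Over $k$ letters it may have $n^k$ states when the minimal DFA has $n$. We ask how much of this gap remains when a counter may be shared by several letters. We prove that every commutative regular language is accepted by a product of weighted counters with at most $(12k^3+1)^k\,n$ reachable states, which is linear in $n$ for a fixed alphabet. It is also accepted by such a product with $2^{O(\log^{11}n)}$ reachable states, whatever the alphabet. Finally, we show that a factor exponential in $k$ is necessary in the first bound, and that the second cannot be lowered below $n^{1.03}$.

## 1 Introduction

Every commutative regular language can be recognised by counting each letter up to a threshold and modulo a period [13]. Cano Gómez and Álvarez [2] turned this fact into a canonical machine, the *minimal commutative automaton*, on which their inference algorithm CRPNI is based. They observed that it can be larger than the minimal DFA, and expected the difference to grow with the alphabet. Hoffmann used this machine to obtain state complexity bounds [8] and characterised the languages for which the two automata coincide [9]. If the minimal DFA has $n$ states and there are $k$ letters, the minimal commutative automaton has at most $n^k$ states, and this bound is attained [9, Example 1].

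The language in that example, however, needs only one counter, provided that all letters may add to it. This suggests a different question. Is the loss due only to giving each letter a counter of its own, or can a small commutative automaton do something that no small system of counters can do?

In this article we show that shared counters lose only a constant factor over a fixed alphabet, and only a quasi-polynomial amount over arbitrary alphabets. The best general bound we know of in earlier work is $n^k$, which gives $n^n$ once equivalent letters are identified. Our construction is canonical: we take all the counters that the minimal DFA can simulate, and enlarge their capacity.

The closest results come from the theory of data streams. Ganguly [6], Li, Nguyen and Woodruff [12], and Kallaugher and Price [11] show that algorithms which tolerate unrestricted deletions can be replaced by linear sketches, that is, by systems of shared modular counters. Modular updates are treated in [10]. In these settings every update can be undone. For an automaton this means that its monoid is an abelian group, and hence a product of cyclic groups. Our result is an analogue for deterministic computation of order-invariant functions without deletions, where an arbitrary finite commutative monoid can occur.

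Section 2 contains the definitions and the two classical results that we need.

Section 3 proves the upper bounds. We first explain why the counters must be allowed to overflow. We then describe the construction and analyse it for fixed and for arbitrary alphabets.

Section 4 gives the lower bounds.

## 2 Preliminaries

### 2.1 Commutative Languages and Congruences

Let $\Sigma$ be an alphabet with $k$ letters. Since the order of letters plays no role, a *word* will be a vector $x\in\mathbb N^\Sigma$, where $x_a$ is the number of occurrences of $a$. Concatenation is addition, $|x|$ is the length of $x$, and vectors are compared coordinatewise. We identify a letter with its unit vector, and a set $B\subseteq\Sigma$ with the word containing each letter of $B$ once. For $A\subseteq \Sigma$, we regard $\mathbb N^A$, $\mathbb Z^A$ and $\mathbb R^A$ as sets of vectors that vanish outside $A$.

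A *congruence* is an equivalence $\sim$ on $\mathbb N^\Sigma$ such that $u\sim v$ implies $u+z\sim v+z$ for every word $z$. The Nerode equivalence of a commutative language is a congruence, and its classes are the states of the minimal complete DFA. The same holds for a Moore machine whose output depends only on the letter counts.

For a word $x$ and a subgroup $\Lambda$ of $\mathbb Z^\Sigma$ with real span $\mathbb R\Lambda$, let
$$P(x,\Lambda)=\{\xi\in x+\mathbb R\Lambda \mid \xi\ge 0\}.$$
A vector $u$ *fits in* this polyhedron if $u\le\xi$ for one of its points $\xi$. The vectors that fit form a convex set containing $0$.

### 2.2 Counter Automata

A *counter* consists of a *weight* $w:\Sigma\to\mathbb Q_{\ge0}$, a *residue* $g:\Sigma\to\mathbb Z/p\mathbb Z$ for some $p\geq 1$, and a *capacity* $T>0$. We extend $w$ and $g$ additively to $\mathbb Z^\Sigma$ and write $h=(w,g)$. After reading $x$, the counter is in state $h(x)$ if $w(x)<T$. Otherwise it has *overflowed* and is in a sink state $\bot$. This is a finite automaton. Its weights can be made integral by rescaling $w$ and $T$.

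A *counter automaton* is the reachable part of a product of finitely many counters, with an arbitrary set of final states. We denote by $c(L)$ the least number of states of a counter automaton accepting $L$.

A unary automaton over the letter $a$, with a tail of length $t$ and a cycle of length $p$, is the reachable product of two counters. One has $w(a)=1$ and $T=t$, and is omitted if $t=0$. The other has $w=0$ and $g(a)=1 \bmod p$. Thus the commutative automata of [2] are the counter automata in which every counter is affected by a single letter.

*Example 2.1.* The language $\{x \mid x_a=0 \text{ or } x_b>0\}$ of [2] has a minimal DFA with three states and a minimal commutative automaton with four. Take one counter that overflows on either letter and one that overflows only on $b$. Their product has three reachable states and accepts the language.

### 2.3 Two Classical Results

**Proposition 1. (Steinitz; Grinberg and Sevast'yanov [7])** *In a real normed space of dimension at most $d$, any finite sequence of vectors of norm at most $\mu$ with sum zero can be reordered so that all partial sums have norm at most $d\mu$.*

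**Proposition 2. (Erdős and Rado [5])** *Any family of more than $r!(K-1)^r$ distinct sets of size $r$ contains $K$ sets whose pairwise intersections are all equal.*

We use Proposition 1 to keep a sequence of moves close to a segment, as is done in integer programming [4].

## 3 Simulation by Counter Automata

The most direct way to share a unary automaton would be to let each letter advance it by its own number of steps. Such a device never forgets its position modulo the period. We first show that this is too restrictive, which is why our counters lose their residue when they overflow.

**Proposition 3.** *For infinitely many $n$ there is a commutative language with an $n$-state DFA such that every product of unary automata, shared in this way, needs $e^{(1+o(1))\sqrt{n\ln n}}$ reachable states to accept it.*

*Proof.* Take a letter $a_p$ for every prime $p\le m$, and let $L=\bigcup_p (a_p^p)^*$. This language has a DFA with $n=2+\sum_{p\le m}p$ states.

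Given a product accepting $L$, let $\rho(x)$ list the numbers of steps taken by its factors, each modulo its period. The state determines $\rho(x)$, and the image of $\rho$ is a finite group. If $\rho(a_p)$ has order $o$, then $ta_p$ and $(t+o)a_p$ reach the same state for all large $t$, so $p$ divides $o$. Hence the image has at least $\prod_{p\le m}p$ elements, and the prime number theorem gives the estimate. ∎

With overflow we obtain the following bounds.

**Proposition 4. (Main result)** *Let $\sim$ be a congruence on $\mathbb N^\Sigma$ with $n\ge2$ classes. There is a counter automaton with at most*
$$\min\left\{(12k^3+1)^k\,n,\ \ 2^{O(\log^{11}n)}\right\}$$
*states in which any two words reaching the same state are $\sim$-equivalent. The implied constant is absolute. In particular, this bounds $c(L)$ for every commutative language $L$ whose minimal DFA has $n$ states.*

The rest of this section proves Proposition 4. The congruence $\sim$ is fixed throughout, and "equivalent" refers to it.

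### 3.1 Description of the Construction

We call $h=(w,g)$ *compatible* if
$$u\sim v \text{ and } w(u)<1 \quad\text{imply}\quad h(u)=h(v).$$
This says that, with capacity $1$, the state of the counter is determined by the $\sim$-class of the input. For an integer $E\ge1$, write $x\approx_E y$ if every compatible counter, when given capacity $E$, reaches the same state on $x$ and on $y$.

If $\approx_E$ has $N<\infty$ classes, then at most $N-1$ of these counters suffice to separate the classes, and their product has $N$ reachable states. We therefore need a value of $E$ for which $\approx_E$ has few classes and refines $\sim$.

The next proposition supplies the separating counters. Its choice of basis is the barycentric spanner argument of [1].

**Proposition 5.** *Let $x$ be a word, let $A\subseteq\Sigma$, let $\Lambda$ be a subgroup of $\mathbb Z^A$, and let $K,d$ be positive integers. Suppose that $\mathbb R^A/\mathbb R\Lambda$ has dimension at most $d$, and that every coordinate in $A$ is positive at some point of $P=P(x,\Lambda)$.*

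1. *There is a weight $w$ vanishing on $\Lambda$, with $w(x)\le Kd+\sum_{a\notin A}x_a$, such that $Ku$ fits in $P$ for every word $u$ with $w(u)<1$.*
2. *For every word $y\notin x+\Lambda$ there is a residue $g$ vanishing on $\Lambda$ with $g(x)\ne g(y)$.*

*Proof.* Let
$$D=\{\omega\in\mathbb R^A\mid \omega\ge0,\ \omega\perp\Lambda,\ \omega\cdot x\le1\}.$$
For $\omega\in D$ and $\xi\in P$ we have $\omega\cdot\xi=\omega\cdot x\le 1$. So $D$ is bounded, and is a rational polytope. Its linear span has dimension $m\le d$. Among the bases of this span formed by vertices of $D$, choose $\omega_1,\dots,\omega_m$ with the largest absolute determinant. By Cramer's rule every vertex, and hence every point $\omega$ of $D$, has coefficients in $[-1,1]$ in this basis. Therefore $\omega\le\omega_1+\dots+\omega_m$.

Put $w=K(\omega_1+\dots+\omega_m)$ on $A$ and $w=1$ outside $A$. This weight vanishes on $\Lambda$ and satisfies the bound on $w(x)$. If $w(u)<1$, then $u\in\mathbb N^A$ and $\omega\cdot Ku<1$ for all $\omega\in D$.

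Suppose that $Ku$ does not fit in $P$. By Farkas' lemma there is a nonnegative $\omega\in\mathbb R^A$, orthogonal to $\Lambda$, with $\omega\cdot x<\omega\cdot Ku$. Rescale it so that $\omega\cdot Ku=1$. Then $\omega\in D$, a contradiction.

For the second claim, $y-x$ is nonzero in the finitely generated abelian group $\mathbb Z^\Sigma/\Lambda$. It therefore remains nonzero in some finite cyclic quotient. ∎

### 3.2 Fixed Alphabets

**Proposition 6.** *The relation $\approx_E$ has at most $E^kn$ classes.*

*Proof.* Write $x=Ex'+x''$ with $0\le x''_a<E$ for all $a$, and similarly $y=Ey'+y''$. It suffices to show that $x'\sim y'$ and $x''=y''$ imply $x\approx_E y$. Let $h$ be compatible. If $w(x')<1$ or $w(y')<1$, then $h(x')=h(y')$, and so $h(x)=h(y)$. Otherwise the counter overflows on both $x$ and $y$. ∎

**Proposition 7.** *For $E=12k^3+1$, the relation $\approx_E$ refines $\sim$.*

*Proof.* In this proof $K=12k^2$ and $\kappa=2k+1$. Given a word $x$, we build subgroups $\Lambda_0=\{0\},\Lambda_1,\dots$, and write $P_i=P(x,\Lambda_i)$. If there are words $u_{i+1}\sim v_{i+1}$ such that $Ku_{i+1}$ fits in $P_i$ and $v_{i+1}-u_{i+1}\notin\Lambda_i$, we adjoin this difference to obtain $\Lambda_{i+1}$. The process stops, because $\mathbb Z^\Sigma$ has no infinite strictly increasing chain of subgroups.

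Let $\sigma_i$ be the coordinatewise maximum of $u_1,v_1,\dots,u_i,v_i$, with $\sigma_0=0$. Call a word $z\in x+\Lambda_i$ *rich at stage $i$* if $z\ge\kappa\sigma_i$. We establish four facts.

(a) *The vector $12k\sigma_i$ fits in $P_i$.* Let $j\le i$. If $Ku_j\le\xi\in P_{j-1}$, then $Kv_j\le\xi+K(v_j-u_j)\in P_j$. So both $Ku_j$ and $Kv_j$ fit in $P_i$. It follows that $K(\sigma_i)_a\,a$ fits for each letter $a$, and we average over the $k$ letters.

(b) *For every $\xi\in P_i$ there is $z\in x+\Lambda_i$ with $z\ge\xi-k\sigma_i$.* Express $\xi-x$ using at most $k$ of the vectors $v_j-u_j$, and round the coefficients to integers.

(c) *Any two words $z,z'$ that are rich at stage $i$ are equivalent.* Suppose $z\neq z'$, and write $z'-z=\rho_1+\dots+\rho_t$, where each $\rho_s$ is of the form $\pm(v_j-u_j)$ with $j\le i$. The vectors $\rho_s-(z'-z)/t$ sum to zero and lie between $-2\sigma_i$ and $2\sigma_i$. Apply Proposition 1 on the support of $\sigma_i$, with the box $[-\sigma_i,\sigma_i]$ as unit ball. After reordering, every point $z+\rho_1+\dots+\rho_s$ is within $2k\sigma_i$ of the segment from $z$ to $z'$, and hence is at least $\sigma_i$. Each step thus replaces $u_j$ by $v_j$, or conversely, in a word that contains both.

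(d) *At every stage, $x$ is equivalent to a rich word.* At stage $0$ take $x$ itself. Assume the claim at stage $i$. By (a) and convexity, $6k\sigma_i+6k^2u_{i+1}$ fits in $P_i$. By (b) there is $z\in x+\Lambda_i$ with
$$z\ge5k\sigma_i+6k^2u_{i+1}\ge\kappa\sigma_i+2\kappa u_{i+1}.$$
By (c), $z\sim x$. The word $z+\kappa(v_{i+1}-u_{i+1})$ is equivalent to $z$ and is rich at stage $i+1$.

Let $\Lambda,P,\sigma$ be the final objects. Since the process has stopped,
$$u\sim v \text{ and } Ku \text{ fits in } P\quad\text{imply}\quad v-u\in\Lambda. \tag{1}$$
Let $A$ be the set of coordinates that are positive somewhere on $P$. Then $x\in\mathbb N^A$, and $\Lambda\subseteq\mathbb Z^A$ by (a). Proposition 5 with $d=k$ gives a weight with $w(x)\le12k^3<E$. By (1), this weight together with any residue vanishing on $\Lambda$ is compatible. The second part of Proposition 5 now shows that $x\approx_E y$ implies $y\in x+\Lambda$.

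Suppose that $x\approx_E y$, and run the process for $y$, marking its objects with primes. If $\Lambda'_i\subseteq\Lambda$, then $P'_i\subseteq P$, and (1) gives $\Lambda'_{i+1}\subseteq\Lambda$. Hence $\Lambda'\subseteq\Lambda$. By symmetry $\Lambda'=\Lambda$, so the two final cosets and polyhedra coincide.

By (a), $6k(\sigma+\sigma')$ fits in $P$. By (b), the common coset contains a word $z\ge5k\sigma+6k\sigma'$. This word is rich for both processes, so (c) and (d) give $x\sim z\sim y$. ∎

Propositions 6 and 7 prove the first bound of Proposition 4.

### 3.3 Arbitrary Alphabets: Number of States

For the second bound we may take the monoid $M=\mathbb N^\Sigma/{\sim}$ itself as the alphabet, two words being equivalent when they have the same sum in $M$. Indeed, a counter automaton over $M$ gives one over $\Sigma$, with no more states, by treating each letter as its class. So from now on $|\Sigma|=n$, and every word $u$ is equivalent to exactly one letter $[u]$.

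We fix the parameters
$$r=\lceil\log_2n\rceil,\qquad \ell=r+1,\qquad d=2r^2,\qquad \kappa=2\ell(d+1),$$
$$H=\kappa d,\qquad K=(\ell+3)H,\qquad E=2dK=O(r^8).$$
The next proposition lets $d$ take over the role of the dimension $k$. Its proof follows the usual halving argument for dominating sets in tournaments.

**Proposition 8.** *Every $A\subseteq\Sigma$ has a subset $B$ of at most $d$ letters with the following property. For each $a\in A$ there are sets $U_a,V_a\subseteq B$, of at most $r$ letters each, such that $a+U_a\sim V_a$.*

*Proof.* Say that a set $S$ *spans* $a$ if such $U_a,V_a$ exist inside $S$. A set spans its own letters.

Any $r+1$ letters have two distinct equivalent subsets, since $2^{r+1}>n$. A letter lying in exactly one of the two is spanned by the other $r$ letters. Consequently, among any $2r+1$ letters, at least $r+1$ are spanned by the other $2r$.

By averaging, every set $R$ of more than $2r$ letters has a subset $S$ of size $2r$ that spans more than half of $R\setminus S$. Start with $R=A$ and $B=\emptyset$. Repeatedly add such an $S$ to $B$, taking $S=R$ if $|R|\le2r$, and delete from $R$ the letters that $S$ spans. Each round leaves fewer than half of the letters of $R$, so $r$ rounds suffice. ∎

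For each $A$ we fix such a set $B(A)$ and such sets $U_a,V_a$, taking $U_b=\emptyset$ and $V_b=\{b\}$ for $b\in B(A)$. Define a linear map $\varphi_A:\mathbb R^\Sigma\to\mathbb R^{B(A)}$ by $\varphi_A(a)=V_a-U_a$ for $a\in A$, and $\varphi_A(a)=0$ otherwise. The entries of $\varphi_A(a)$ lie in $\{-1,0,1\}$.

**Proposition 9.** *The relation $\approx_E$ has $2^{O(r^{11})}$ classes.*

*Proof.* For each letter $a$ there are $0\le i<j\le n$ with $ia\sim ja$. Every compatible $h$ satisfies either $nw(a)\ge1$ or $h((j-i)a)=0$. So if $x_a\ge n(E+1)$, removing $j-i$ copies of $a$ does not change the state of any counter: in the first case it stays overflowed, and in the second $h$ is unchanged. It therefore suffices to consider words with $|x|<n^2(E+1)$.

Put $x^0=x$. For $j=1,\dots,E$, let $A_j$ be the support of $x^{j-1}$, and put
$$B_j=B(A_j),\qquad x^j=x^{j-1}-B_j,\qquad m_j=\varphi_{A_j}(x^j).$$
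We claim that the list $(B_j,m_j)_{j\le E}$ determines the state of every compatible counter.

If $w(B_j)\ge1$ for all $j$, then $w(x)\ge E$ and the counter overflows. Otherwise choose $j$ with $w(B_j)<1$. For $a\in A_j$ we have $w(V_a)<1$, so compatibility gives $h(a)=h(\varphi_{A_j}(a))$. Thus
$$h(x)=h(B_1+\dots+B_j+m_j),$$
which proves the claim.

The entries of $m_j$ have absolute value at most $|x|$. Hence the number of lists is at most
$$\big((n+1)(2n^2(E+1)+1)\big)^{dE}=2^{O(r^{11})}.\qquad∎$$

### 3.4 Arbitrary Alphabets: Correctness

A word is *short* if its length is at most $\ell$.

**Proposition 10.** *If the condition defining compatibility holds for all short $u$ and $v$, then $h$ is compatible.*

*Proof.* It suffices to show that $h(u)=h([u])$ whenever $w(u)<1$ or $w([u])<1$. We use induction on $|u|$. The hypothesis covers $|u|\le2$. Otherwise write $u=a+u'$, and note that $a+[u']$ and $[u]$ are short and equivalent.

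If $w(u)<1$, induction gives $h(u)=h(a+[u'])$, which equals $h([u])$ by the hypothesis. If $w([u])<1$, the hypothesis gives $h([u])=h(a+[u'])$. Then $w([u'])<1$, and induction gives $h([u'])=h(u')$. ∎

We now adapt the proof of Proposition 7. A few letters of $x$ may never become available in large numbers, although their presence is needed to rewrite the others. We keep these letters as a fixed context.

For a word $x$ and $A\subseteq\Sigma$, an *$(x,A)$-relation* is a pair of short words $u\sim v$ such that $u_a=v_a\le x_a$ for all $a\notin A$. Let $\Lambda_x(A)\subseteq\mathbb Z^A$ be generated by the differences $v-u$ of these relations, and let $P_x(A)=P(x,\Lambda_x(A))$. Both sets increase with $A$, and $\Lambda_x(A)$ depends on $x$ only through its coordinates outside $A$. By Proposition 8,
$$y-\varphi_A(y)\in\Lambda_x(A)\qquad\text{for every } y\in\mathbb Z^A. \tag{2}$$
A word is *$(x,A)$-rich* if it belongs to $x+\Lambda_x(A)$ and is at least $\kappa B(A)$.

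**Proposition 11.** *Let $x$ be a word and let $A\subseteq\Sigma$.*

1. *Any two $(x,A)$-rich words are equivalent.*
2. *Suppose that $Ka$ fits in $P_x(A)$ for every $a\in A$. Then for every $t\in\mathbb N^A$ with $|t|\le K-H$ there is a word $z\in x+\Lambda_x(A)$ with $z\ge t$.*

*Proof.* Write $B=B(A)$ and $\varphi=\varphi_A$.

For the first claim, write the two words as $e+\kappa B+s$ and $e+\kappa B+s'$, where $e$ is the part of $x$ outside $A$ and $s,s'\in\mathbb N^A$. There are $(x,A)$-relations, possibly repeated, with $s'-s=\sum_i(v_i-u_i)$. Hence
$$\varphi(s)+\sum_i\varphi(v_i-u_i)-\varphi(s')=0. \tag{3}$$

Regard $\kappa B$ as a reserve of letters. Whenever the reserve contains $B$, the equivalence $a+U_a\sim V_a$ allows two moves for any $a\in A$. We can *absorb* an occurrence of $a$ lying outside the reserve, which changes the reserve by $\varphi(a)$. We can also *emit* an occurrence of $a$, which changes the reserve by $-\varphi(a)$.

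Whenever the reserve contains $2\ell B$, we can moreover *apply* the relation $(u_i,v_i)$ to it. To do so, emit the letters of $u_i$ that lie in $A$, replace $u_i$ by $v_i$, and absorb the letters of $v_i$ that lie in $A$. The other letters of $u_i$ are supplied by $e$ and are unchanged. There are at most $2\ell$ emissions and absorptions, so the reserve contains $B$ before each of them. Its total change is $\varphi(v_i-u_i)$.

Now list the following operations: absorb each occurrence in $s$, apply each relation, and emit each occurrence in $s'$. The changes they make to the reserve have maximum norm at most $2\ell$, and sum to zero by (3). By Proposition 1 they can be ordered so that, between operations, the reserve always contains $(\kappa-2\ell d)B=2\ell B$. In this order all the operations are possible. They preserve equivalence and transform the first word into the second.

For the second claim, $t+\kappa B$ has length at most $K$, so it is a convex combination of $0$ and the vectors $Ka$ with $a\in A$. Hence there is $\xi\in P_x(A)$ with $\xi\ge t+\kappa B$. Write $\xi=x+\sum_i\tau_i\rho_i$, where the $\tau_i$ are real and the $\rho_i$ are differences of $(x,A)$-relations. Applying $\varphi$ gives
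$$\xi|_B=\varphi(x)+\sum_i\tau_i\varphi(\rho_i)-\sum_{a\in A\setminus B}\xi_a\varphi(a). \tag{4}$$

We round the coefficients $\tau_i$ and $\xi_a$ in the standard way. While more than $d$ of them are not integers, the corresponding vectors are linearly dependent. We move these coefficients along a dependence, preserving (4), until one of them first reaches an integer. When at most $d$ non-integers remain, we round them down. This gives integers $\tau'_i$ and $z_a\ge\lfloor\xi_a\rfloor\ge t_a$, and changes each coordinate of the right side of (4) by at most $2\ell d\le\kappa$.

Let $z|_B$ be the new value of that right side, and let $z=x$ outside $A$. Then $z$ is a word and $z\ge t$. The vector $z-x-\sum_i\tau'_i\rho_i$ lies in $\mathbb Z^A$ and is annihilated by $\varphi$. By (2) it lies in $\Lambda_x(A)$, and therefore so does $z-x$. ∎

An *$(x,A)$-sunflower* consists of a word $c$ and words $u_0,u_1,\dots,u_K$, called its *petals*, such that:

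- the words $c+u_0,\dots,c+u_K$ are short and pairwise equivalent;
- $c+u_1+\dots+u_K$ fits in $P_x(A)$.

The petals need not be distinct, and $u_0$ does not appear in the second condition.

Start with $A=\emptyset$. While some $(x,A)$-sunflower has a petal containing a letter outside $A$, add to $A$ all the letters of all its petals. Fix one such run for each $x$, and let $A(x)$ be the final set.

**Proposition 12.** *For every word $x$, the set $A=A(x)$ has the following properties.*

1. *$Ka$ fits in $P_x(A)$ for every $a\in A$.*
2. *$x$ is equivalent to an $(x,A)$-rich word.*
3. *$\sum_{a\notin A}x_a<dK$.*
4. *If $y$ is a word in $x+\Lambda_x(A)$, then $A(y)\subseteq A$.*

*Proof.* We show that properties 1 and 2 hold throughout the run. They are clear for $A=\emptyset$. Suppose that they hold for $A$, and that a sunflower enlarges $A$ to $A'$. All points of $P_x(A)$ agree with $x$ outside $A$. So
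$$c+u_1+\dots+u_K\le x\quad\text{on the coordinates outside } A, \tag{5}$$
and each pair $(c+u_i,c+u_j)$ is an $(x,A')$-relation.

Choose $\xi\in P_x(A)$ with $\xi\ge c+u_1+\dots+u_K$. For each $j$, the point
$$\xi-(u_1+\dots+u_K)+Ku_j$$
belongs to $P_x(A')$ and is at least $Ku_j$. Since also $P_x(A)\subseteq P_x(A')$, property 1 holds for $A'$.

For property 2, consider the word
$$f=c+u_1+\dots+u_H+\kappa\,(B(A')\cap A)+\kappa B(A).$$
Its length is at most $(\ell+2)H=K-H$, and by (5) it is at most $x$ outside $A$. Applying Proposition 11(2) to its part in $A$, we find a word $z\in x+\Lambda_x(A)$ with $z\ge f$. This word is $(x,A)$-rich, so $z\sim x$ by Proposition 11(1) and the induction hypothesis.

The word $\kappa\,(B(A')\setminus A)$ has at most $H$ occurrences of letters. For its $i$-th occurrence, choose a petal $u_{j(i)}$ containing that letter. Starting from $z$, replace $c+u_i$ by $c+u_{j(i)}$ for each of these $i$ in turn. The result is equivalent to $x$, belongs to $x+\Lambda_x(A')$, and is at least $\kappa B(A')$. So property 2 holds for $A'$.

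From now on $A=A(x)$. For property 3, suppose that $x$ has $m\ge dK=2r^2K$ occurrences of letters outside $A$. Regard these occurrences as distinct objects. They have $\binom mr\ge(2rK)^r$ subsets of size $r$. Since $n\le2^r$, at least $(rK)^r>r!(K-1)^r$ of these subsets give equivalent words. By Proposition 2, $K$ of them consist of a common part $c$ and disjoint nonempty remainders $u_1,\dots,u_K$. With $u_0=u_1$, this is an $(x,A)$-sunflower whose petals lie outside $A$. This contradicts the end of the run.

For property 4, the words $x$ and $y$ agree outside $A$, so $\Lambda_y(A)=\Lambda_x(A)$ and $P_y(A)=P_x(A)$. For $A'\subseteq A$, every $(y,A')$-sunflower is therefore an $(x,A)$-sunflower, and its petals lie in $\mathbb N^A$. Thus the run for $y$ never leaves $A$. ∎

**Proposition 13.** *For $E=2dK$, the relation $\approx_E$ refines $\sim$.*

*Proof.* Let $x$ be a word, and put $A=A(x)$ and $\Lambda=\Lambda_x(A)$. By (2), the space $\mathbb R^A/\mathbb R\Lambda$ has dimension at most $d$. By Proposition 12(1) we may apply Proposition 5, and by Proposition 12(3) the resulting weight satisfies $w(x)<2dK=E$.

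Let $u\sim v$ be short words with $w(u)<1$. Then $Ku$ fits in $P_x(A)$, so
$$c=0,\qquad u_0=v,\qquad u_1=\dots=u_K=u$$
is an $(x,A)$-sunflower. Since the run has ended, $u,v\in\mathbb N^A$, and hence $v-u\in\Lambda$. By Proposition 10, the weight $w$ together with any residue vanishing on $\Lambda$ is compatible. Proposition 5(2) now shows that $x\approx_E y$ implies $y\in x+\Lambda$.

Suppose that $x\approx_E y$. Then $A(y)\subseteq A(x)$ by Proposition 12(4), and by symmetry $A(y)=A$. Since $y\in x+\Lambda$ and $\Lambda_y(A)=\Lambda$, the $(x,A)$-rich words are exactly the $(y,A)$-rich words. Propositions 12(2) and 11(1) give $x\sim y$. ∎

Propositions 9 and 13 prove the second bound, and complete the proof of Proposition 4.

## 4 Lower Bounds

In this section we show that the minimal DFA cannot in general be matched within a factor independent of the alphabet. We use a parity argument familiar from Doignon's theorem [3].

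**Proposition 14.** *For every $j\ge1$ there is a commutative language $L_j$ over $k=13j$ letters whose minimal DFA has $n\le(11j+2)11^j$ states, and for which $c(L_j)\ge12^j$. In particular $c(L_j)\ge2^{\Omega(k)}n$, and $c(L_j)>n^{1.03}$ for all large $j$.*

*Proof.* Over $\{a,b\}$ let
$$L_0=\{4a,\ 3a+b,\ a+3b,\ 4b\}.$$
This language has eleven Nerode classes. They are $L_0$ itself, the sink class, the class $\{3a,3b\}$, and the singletons of the eight other words of length at most three.

The alphabet of $L_j$ consists of letters $a_i,b_i$ and test letters $t_{i,q}$, where $1\le i\le j$ and $q$ ranges over the eleven classes. A word belongs to $L_j$ if it contains exactly one occurrence of a test letter, say $t_{i,q}$, and its projection on $\{a_i,b_i\}$ lies in the class $q$. It suffices to store the $j$ classes and one of $11j+2$ values describing the test letters read. This gives the bound on $n$.

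Consider a counter automaton accepting $L_j$, and restrict attention to words without test letters. Words with different tuples of classes are not Nerode equivalent, so they reach different states. Fix a tuple in which exactly $m$ components are the class $L_0$. Choose one representative in each of the other components, and let these $m$ components range over $L_0$. This gives $4^m$ words. We claim that any set $S$ of them reaching a common state has at most $2^m$ elements.

Let $\Gamma$ be the group generated by the differences of words in $S$. It has rank at most $m$. If $|S|>2^m$, there are distinct $y,y'\in S$ with $y-y'\in2\Gamma$. Then $z=(y+y')/2$ is a word in $y+\Gamma$.

A counter that has not overflowed on $S$ has $h$ constant on $S$. Then $h$ vanishes on $\Gamma$, and $h(z)=h(y)$. A counter that has overflowed on $S$ also overflows on $z$, because $w(z)$ is the mean of $w(y)$ and $w(y')$. So $z$ reaches the same state as $y$, and has the same tuple of classes. In a component where $y$ and $y'$ differ, the numbers of letters $a_i$ in $y,z,y'$ now form a nonconstant arithmetic progression inside $\{0,1,3,4\}$. No such progression exists, and the claim follows.

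The tuple therefore accounts for at least $4^m/2^m=2^m$ states. Summing over all tuples gives
$$c(L_j)\ge\sum_{m=0}^j\binom jm10^{j-m}2^m=12^j.\qquad∎$$

## 5 Conclusions

We have studied what happens to the commutative automata of [2] when their counters may be shared among letters and may overflow. Over a fixed alphabet the worst-case size falls from $n^k$ to $\Theta(n)$, with a best factor between $2^{\Omega(k)}$ and $k^{O(k)}$. Over arbitrary alphabets it is at most quasi-polynomial in $n$.

Since Proposition 4 concerns congruences, it also applies to Moore machines. Any order-invariant function computed by a deterministic one-pass machine with $s$ bits of memory is computed by shared counters whose joint state can be encoded in $O(s^{11})$ bits.

These results bound the number of reachable states. They do not provide an efficient way to find the counters or to infer them from samples. We have not tried to optimise the exponent $11$, and we leave open whether $c(L)$ is bounded by a polynomial in $n$ independent of the alphabet.
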